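# Interpolation-enhanced lower-bounding in adaptive discretization: finite termination for semialgebraic and polylogarithmic iteration bounds for subanalytic semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower-bounding for nonconvex semi-infinite programs with $n$ upper-level variables, a continuous constraint function and a polytope as index set. We propose a relaxation whose discretization points move with the upper-level variables. They are approximate roots of polynomials that interpolate earlier lower-level solutions, so no derivatives are needed. We assume that all subproblems are solved globally and exactly, with lexicographic tie-breaking at the lower level. One parameter-free algorithm then has three properties. If the constraint is semialgebraic, it terminates finitely with an exact answer. If the constraint is subanalytic, only $O(\log^{n(n+1)}(1/\varepsilon))$ iterates violate it by more than $\varepsilon$. This count drops to $O(\log\log(1/\varepsilon))$ if the constraint is semianalytic, the other data are subanalytic, and there are finitely many global solutions, each with finitely many active indices. No constraint qualification, second-order condition or Reduction Ansatz is required. The first two results cover existence-constrained programs with polynomial and analytic data, respectively. For fixed dimensions, the subproblem size is polynomial in the iteration count, with an exponent that grows with the lower-level dimension.

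**Keywords:** Semi-infinite optimization; adaptive discretization; implicit interpolation; finite termination

**2020 Mathematics Subject Classifications:** 90C34; 90C26; 32B20

## 1. Introduction

We are concerned with the global solution of the semi-infinite program

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in\mathcal Y,\tag{SIP}$$

with upper-level variables $x\in\mathbb R^n$ and lower-level variables $y\in\mathbb R^m$. Neither $f$ nor $g$ is assumed convex or differentiable. Surveys are given in [1, 2].

The standard source of lower bounds is the method of Blankenship and Falk [3]. For a finite set $\mathcal Y^D\subseteq\mathcal Y$, it solves

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\mathcal Y^D,\tag{LBP}$$

and then enlarges $\mathcal Y^D$ by a solution of the lower-level problem

$$\varphi(x):=\max_{y\in\mathcal Y}g(x,y).\tag{LLP}$$

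Both are global optimization problems, so iterations are expensive. They are more expensive still for existence-constrained SIPs [4], where (LLP) is a max–min problem. For Lipschitz data, packing arguments bound the number of iterations needed for $\varepsilon$-feasibility by a power of $1/\varepsilon$ whose exponent depends on the dimension [5, 6].

Several authors reduce the iteration count by using derivatives. Seidel and Küfer [7] obtain local quadratic convergence under the Reduction Ansatz, but their subproblems need not be relaxations. Zingler and Mitsos [8] retain valid lower bounds. Their superlinear rate requires the Reduction Ansatz, a constraint qualification, a solution of order at most two, a lower-level Hessian independent of $x$, and a condition on the generated boxes. They name existence-constrained and generalized SIPs as the classes in which saving iterations could matter most.

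This raises the question of how few iterations a valid enhancement of (LBP) can achieve without regularity assumptions. We show that the solutions returned by the lower-level solver already suffice for the following bounds. Here $N(\varepsilon)$ is the total number of iterates $x^k$ of Algorithm 1 with $\varphi(x^k)>\varepsilon$.

| Hypotheses besides Assumptions 1.1 and 1.2 | Conclusion |
|---|---|
| $g$ semialgebraic | Finite termination, with a bound independent of $f$, $\mathcal X$ and the coefficients describing $g$ (Theorem 3.1) |
| $g$ subanalytic | $N(\varepsilon)=O(\log^{n(n+1)}(1/\varepsilon))$ (Theorem 3.2) |
| $g$ semianalytic; $f,\mathcal X$ subanalytic; finitely many global solutions, each with finitely many active indices | $N(\varepsilon)=O(\log\log(1/\varepsilon))$ (Theorem 3.3) |

A function is called semialgebraic, semianalytic or subanalytic if its graph is. Functions analytic on a neighborhood of a polytope are semianalytic on that polytope, and so are their finite minima and maxima. The first two theorems allow continua of global solutions and of active indices. To our knowledge, no earlier discretization method has these guarantees. The results concern iteration counts, and we make no claim about running times.

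The following assumptions hold throughout.

**Assumption 1.1.** The set $\mathcal X\subseteq\bar{\mathcal X}:=[-1,1]^n$ is nonempty and compact, and $\mathcal Y\subseteq[-1,1]^m$ is a nonempty polytope. The function $f$ is continuous on $\mathcal X$, and $g$ is continuous on $\bar{\mathcal X}\times\mathcal Y$.

**Assumption 1.2.** Subproblems are solved globally and exactly. For $x\in\bar{\mathcal X}$, the lower-level solver returns the lexicographically largest maximizer $s(x)$ of (LLP).

The tie-breaking rule is vacuous when the maximizer is unique. Otherwise it can be enforced by $m$ further maximizations.

We write $f^*$ for the optimal value of (SIP), with $f^*=\infty$ in the infeasible case, and $\pi$ for the Euclidean projection onto $\mathcal Y$. The modulus of continuity of $g$ in the maximum norm is $\omega$. Positive constants $c,C$ may depend on the instance and may change from line to line. The space $\mathcal P_d$ consists of the real polynomials in $(x,t)\in\mathbb R^n\times\mathbb R$ of degree at most $d$. Its dimension is $D_d=\binom{d+n+1}{n+1}$. It carries the $L^2$ norm $\|\cdot\|$ of the uniform probability measure on $[-1,1]^{n+1}$.

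Section 2 reviews earlier enhancements, introduces ours and states the algorithm. Section 3 proves the convergence results. Section 4 applies them to existence-constrained and generalized SIPs, and Section 5 concludes. The published results that we use are stated in the appendix.

## 2. Discretization-based lower-bounding utilizing interpolation

Three valid ways of strengthening (LBP) are compared in [8]:

- Djelassi [9] replaces a fixed discretization point by a clipped affine function of $x$, obtained from sensitivity analysis. Turan, Jäschke and Kannan [6] choose such functions by optimization.
- Zingler and Mitsos [8], extending [10], maximize a concave quadratic underestimator of $g(x,\cdot)$ over a box.
- Mitsos et al. [11] embed the lower-level KKT conditions on boxes.

For polynomial problems, Hu, Nie and Zhong [12, 13] replace fixed points by polynomial maps. Their convergence guarantees are asymptotic, apart from special cases with convexity structure. In nonsmooth optimization, Gebken and Ulbrich [14] obtain local superlinear convergence of serious steps from higher-order cutting-plane models. A semialgebraic constraint can also be removed by quantifier elimination [15], which works on a symbolic description of $g$. Our discretization points are computed from solver output alone.

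The tools we use come from other areas. Recovering a list of candidates as the roots of an interpolating polynomial is the idea of Sudan's list decoder [16]. Marx et al. [17] and Henrion, Korda and Lasserre [18] approximate discontinuous functions by minimizing a polynomial in one extra variable, and [18] also uses univariate nonnegativity certificates. Lemma 3.2 and its application follow the determinant method of Bombieri and Pila [19] and the analysis of greedy algorithms in [20]. Our layers resemble the nested closure algorithms of online learning [21]. Our contribution is to obtain valid cuts from these ideas and to control them at every possible iterate, including points over which all interpolating polynomials degenerate.

### 2.1. Overview of the proposed approach

Collect the coordinates of the lower-level solutions in the set

$$\Gamma:=\{(x,s_i(x)):x\in\bar{\mathcal X},\ 1\le i\le m\}\subseteq[-1,1]^{n+1}.$$

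Suppose that $P\in\mathcal P_d$ vanishes on $\Gamma$ and that $P(x,\cdot)\not\equiv0$. Then each coordinate of $s(x)$ is one of at most $d$ roots of $P(x,\cdot)$. At this $x$, the semi-infinite constraint only needs to be enforced on the tensor grid formed by these roots. We do not know such a polynomial, and there may be none. We therefore work with spaces of polynomials that vanish at points of $\Gamma$ observed so far.

For a subspace $\mathcal I\subseteq\mathcal P_d$ with orthonormal basis $P_1,\dots,P_q$, put

$$R_{\mathcal I}:=\sum_{a=1}^qP_a^2,\qquad \rho_{\mathcal I}(x):=\frac12\int_{-1}^1R_{\mathcal I}(x,t)\,dt .$$

These polynomials do not depend on the basis. We have $\rho_{\mathcal I}(x)>0$ exactly if $P(x,\cdot)\not\equiv0$ for some $P\in\mathcal I$.

**Definition 2.1 (Interpolation cut).** Let $\sigma\in[0,1]$. Assume $d\ge1$ if $\sigma=0$, and $\mathcal I\ne\{0\}$ if $\sigma>0$. A point $x$ satisfies $\operatorname{Cut}(\mathcal I,d,\sigma)$ if there are an *anchor* $\xi\in\bar{\mathcal X}$ and *nodes* $w_1,\dots,w_d\in[-1,1]$ such that

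$$\|\xi-x\|_\infty\le\sigma,\qquad \rho_{\mathcal I}(\xi)\ge(\sigma/8)^{2d},\tag{1}$$

$$R_{\mathcal I}(\xi,t)\ge4^{-d}\rho_{\mathcal I}(\xi)\prod_{a=1}^d(t-w_a)^2\qquad\forall t\in[-1,1],\tag{2}$$

$$g\big(x,\pi(w_{a_1},\dots,w_{a_m})\big)\le0\qquad\forall (a_1,\dots,a_m)\in\{1,\dots,d\}^m.\tag{3}$$

Condition (2) forces a node to lie near every $t$ at which $R_{\mathcal I}(\xi,\cdot)$ is very small relative to its mean. For $\sigma>0$, condition (1) keeps the anchor away from points where that mean is too small. For $\sigma=0$, the anchor is $x$ itself.

The cut is a finite system of constraints. By Theorem A.1(b), condition (2) says that the difference of its two sides equals $A(t)^2+(1-t^2)B(t)^2$ for polynomials with $\deg A\le d$ and $\deg B\le d-1$. This amounts to $2d+1$ polynomial equations with $2d+1$ additional variables. The projection $\pi$ is a componentwise median if $\mathcal Y$ is a box. In general it is given by the optimality conditions of a convex quadratic program.

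### 2.2. Comparison with derivative-based lower-bounding formulations

The formulations discussed in [8] can need a power of $1/\varepsilon$ many cuts on a small polynomial problem, however their parameters are chosen.

**Example 2.1.** Let $\mathcal X=[\frac14,\frac12]\times[0,\frac12]$, $\mathcal Y=[0,1]$, $f(x)=-x_2$ and

$$g(x,y)=(y^2-x_1)^2\big(x_2-(y^2-x_1)^2\big).$$

Then $\varphi(x)=x_2^2/4$ on $\mathcal X$, so $f^*=0$. For an interval $[a,b]\subseteq\mathcal Y$ and a point $\bar y\in[a,b]$, consider the following cuts.

1. $g(x,\bar y)\le0$.
2. $g(x,\operatorname{mid}(a,\lambda(x),b))\le0$, where $\lambda$ is affine.
3. $q(x,w)\le0$ for all $w\in[a,b]$. Here $q(x,\cdot)$ is quadratic, agrees with $g(x,\cdot)$ to first order at $\bar y$, and satisfies $\partial_y^2q\le\partial_y^2g$ on $[a,b]$.
4. $g(x,w)\le0$ for some KKT point $w$ of $\max_{[a,b]}g(x,\cdot)$.

**Proposition 2.1.** *Let $0<\varepsilon\le\frac12$. Every relaxation of Example 2.1 that consists of such cuts and has optimal value greater than $-\varepsilon$ contains at least $c\,\varepsilon^{-1/4}$ cuts.*

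**Proof.** The cuts must exclude $(x_1,\varepsilon)$ for every $x_1\in[\frac14,\frac12]$. We show that one cut excludes a set of $x_1$ of measure $O(\varepsilon^{1/4})$. For $x_2=\varepsilon$, the inequality $g(x,y)>0$ implies $|y^2-x_1|<\sqrt\varepsilon$, and hence $|y-\sqrt{x_1}|<2\sqrt\varepsilon$. This settles type 1.

If a cut of type 2 is violated, then either the point cut at $a$ or $b$ is violated, or $|\lambda(x_1,\varepsilon)-\sqrt{x_1}|<2\sqrt\varepsilon$. The function inside the absolute value has second derivative at least $\frac14$. The last inequality therefore holds on a set of measure $O(\varepsilon^{1/4})$.

For type 3, suppose that $q(x,w)>0$. The polynomial $e=g(x,\cdot)-q(x,\cdot)$ is convex on $[a,b]$, with $e(\bar y)=e'(\bar y)=0$. Between $\bar y$ and $w$ we thus have $0\le e\le e(w)<g(x,w)\le\varepsilon^2/4$. Since $-e$ is monic of degree eight, Theorem A.1(a) gives $|w-\bar y|\le4\varepsilon^{1/4}$. Together with $g(x,w)>0$, this yields $|\sqrt{x_1}-\bar y|\le6\varepsilon^{1/4}$.

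A cut of type 4 holds if $x_1\in[a^2,b^2]$, because $w=\sqrt{x_1}$ is then a stationary point with value zero. It also holds if $x_1$ has distance at least $\sqrt\varepsilon$ from $[a^2,b^2]$, because then $g(x,\cdot)\le0$ on $[a,b]$. ∎

By Theorem 3.1 below, Algorithm 1 solves this example exactly in at most 70 iterations.

### 2.3. Summary of the algorithm

The algorithm maintains two families of spaces. The *layers* $\mathcal J_\ell\subseteq\mathcal P_\ell$, $1\le\ell\le L$, give cuts with $\sigma=0$. They are responsible for finite termination. For each *scale* $j\ge0$, there are a degree $d_j$ and a nonzero space $\mathcal I_j\subseteq\mathcal P_{d_j}$, used with the resolution

$$\sigma_j:=2^{-2^j}.$$

The scales are responsible for the rates. The lower-bounding problem is

$$\begin{aligned}\min_{x\in\mathcal X}\quad&f(x)\\ \text{s.t.}\quad&g(x,y)\le0&&\forall y\in\mathcal Y^D,\\ &x\text{ satisfies }\operatorname{Cut}(\mathcal J_\ell,\ell,0)&&1\le\ell\le L,\\ &x\text{ satisfies }\operatorname{Cut}(\mathcal I_j,d_j,\sigma_j)&&\forall j\text{ with }d_j>0,\end{aligned}\tag{LBP-INT}$$

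where every cut has its own auxiliary variables. For a scale with $d_j=0$, we take $x$ as the anchor and have no nodes. Conditions (1)–(3) then hold trivially.

**Algorithm 1: Adaptive discretization with interpolation cuts**

Initialize $\mathcal Y^D=\emptyset$, $L=0$ and $(d_j,\mathcal I_j)=(0,\mathcal P_0)$ for all $j$. For $k=1,2,\dots$:

1. **Lower bound.** Solve (LBP-INT). If it is infeasible, return "infeasible". Otherwise let $x^k$ be the solution, and let $\xi^j$ and $w^j$ be the anchor and nodes at scale $j$.
2. **Feasibility test.** Compute $y^k=s(x^k)$ and $G^k=\varphi(x^k)$. If $G^k\le0$, return $x^k$. Otherwise add $y^k$ to $\mathcal Y^D$.
3. **Update one layer.** Let $\ell\le L$ be the least index with $\rho_{\mathcal J_\ell}(x^k)>0$. If there is none, increase $L$ by one and set $\ell=L$ and $\mathcal J_\ell=\mathcal P_\ell$. *Assign* $x^k$ to layer $\ell$ by setting
$$\mathcal J_\ell\leftarrow\{P\in\mathcal J_\ell:P(x^k,y_i^k)=0,\ 1\le i\le m\}.$$
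4. **Update one scale.** Start with the least $j$ such that $\sigma_j\le G^k$.
   - (a) Compute $\eta=s(\xi^j)$.
   - (b) If every coordinate of $\eta$ is within $\sigma_j$ of a node in $w^j$, increase $j$ by one and go to (a).
   - (c) Otherwise choose a coordinate $\eta_i$ for which this fails, and set $\mathcal I_j\leftarrow\{P\in\mathcal I_j:P(\xi^j,\eta_i)=0\}$.
   - (d) If now $\mathcal I_j=\{0\}$, call the degree $d_j$ *exhausted at scale $j$*. Set $d_j\leftarrow2d_j+1$ and $\mathcal I_j\leftarrow\mathcal P_{d_j}$.

Step 4 ends at the latest at a scale with $d_j=0$. Apart from the lower-level solves, the updates require only linear algebra.

Exhausting degree $d$ takes at least $D_d\ge d+1$ updates. In iteration $k$, there are therefore at most $2k$ interpolation cuts, each of degree at most $2k$. Problem (LBP-INT) contains $O(k^{m+1})$ constraints involving $g$, and its size is polynomial in $k$ for fixed $n$ and $m$.

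### 2.4. Construction of anchors and nodes

**Proposition 2.2.** *In the setting of Definition 2.1, every $x\in\bar{\mathcal X}$ admits $\xi$ and $w$ satisfying (1) and (2). Consequently, (LBP-INT) is a relaxation of (SIP). It attains its minimum whenever it is feasible.*

**Proof.** If $\sigma=0$, take $\xi=x$. If $\sigma>0$, the mean of $\rho_{\mathcal I}$ over $\bar{\mathcal X}$ is $\dim\mathcal I\ge1$, so $\rho_{\mathcal I}(u)\ge1$ for some $u\in\bar{\mathcal X}$. The polynomial $h(\lambda)=\rho_{\mathcal I}(x+\lambda(u-x))$ is nonnegative and has degree at most $2d$. By Theorem A.1(a),

$$1\le h(1)\le(8/\sigma)^{2d}\max_{0\le\lambda\le\sigma/2}h(\lambda).$$

A maximizing $\lambda$ gives a point $\xi=x+\lambda(u-x)$ satisfying (1).

The polynomial $R_{\mathcal I}(\xi,\cdot)$ is nonnegative on $\mathbb R$ and has degree at most $2d$. For $d=0$, condition (2) is trivial. Otherwise this polynomial is a product of $d$ nonnegative polynomials $q_a$ of degree at most two. Let $w_a$ minimize $q_a$ on $[-1,1]$. On that interval,

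$$q_a(t)=\alpha(t-w_a)^2+\beta|t-w_a|+\gamma\qquad\text{with }\alpha,\beta,\gamma\ge0 .$$

Since $|t-w_a|\le2$, we obtain

$$q_a(t)\ge\tfrac14(4\alpha+2\beta+\gamma)(t-w_a)^2\ge\tfrac14(t-w_a)^2\max_{[-1,1]}q_a .$$

Multiplying these inequalities and using $\rho_{\mathcal I}(\xi)\le\prod_a\max_{[-1,1]}q_a$ gives (2).

If $x$ is feasible for (SIP), then (3) holds for any nodes, because $\pi$ maps into $\mathcal Y$. Finally, (1)–(3) define a compact set of triples $(x,\xi,w)$, so the minimum is attained. ∎

## 3. Convergence

We first record that the usual guarantee is retained.

**Proposition 3.1 (Global convergence).** *All iterates satisfy $f(x^k)\le f^*$. If Algorithm 1 stops, it returns a global solution or correctly reports infeasibility. If it does not stop, then $G^k\to0$ and every accumulation point of $(x^k)$ is a global solution.*

**Proof.** The first two claims follow from Proposition 2.2. For $i<k$ we have $g(x^k,y^i)\le0$, and hence $G^k\le\omega(\|y^k-y^i\|_\infty)$. For each $\varepsilon>0$, the points $y^k$ with $G^k>\varepsilon$ are therefore uniformly separated in the compact set $\mathcal Y$, so there are finitely many. Continuity of $f$ and $\varphi$ gives the last claim. ∎

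### 3.1. Semialgebraic constraints

**Definition 3.1.** Nonconstant polynomials $Q_1,\dots,Q_r$ in $(x,t)$ *describe the lower-level solutions* if, for every $(x,t)\in\Gamma$ with $x\in\mathcal X$, there is an index $a$ with

$$Q_a(x,t)=0\quad\text{and}\quad Q_a(x,\cdot)\not\equiv0 .$$

These polynomials occur only in the analysis. The algorithm knows neither them nor their degrees.

**Theorem 3.1.** *Suppose that $Q_1,\dots,Q_r$ describe the lower-level solutions, and let $\Delta=\sum_a\deg Q_a$. Then Algorithm 1 stops after at most*

$$\binom{\Delta+r+n+1}{n+2}$$

*iterations. Such polynomials exist whenever $g$ is semialgebraic. In that case, $\Delta$ and $r$ can be bounded in terms of $n$, $m$, and the number and degrees of the polynomials defining the graph of $g$.*

**Proof.** *Each execution of Step 3 lowers the dimension of a layer.* If the layer is new, the constant polynomial $1$ is removed. Otherwise $\rho_{\mathcal J_\ell}(x^k)>0$. If the dimension did not drop, then $R_{\mathcal J_\ell}(x^k,y_i^k)=0$ for all $i$. By (2), every $y_i^k$ would be a node of this cut. Then (3) would give $G^k=g(x^k,y^k)\le0$, and the algorithm would have stopped in Step 2.

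*At most $\Delta+r-1$ layers are created.* For $x\in\mathcal X$, put

$$T(x):=\{a:Q_a(x,\cdot)\equiv0\}.$$

We prove by induction on $p\ge0$ that

$$\text{every iterate assigned to a layer }\ell\ge\Delta+p\text{ has }|T(x^k)|\ge p.\tag{4}$$

The case $p=0$ is trivial. Assume (4) for $p$, and suppose that it fails for $p+1$. Then some $x^k$ is assigned to a layer $\ell\ge\Delta+p+1$, and $T:=T(x^k)$ has exactly $p$ elements. Define

$$Q:=\prod_{a\notin T}Q_a .$$

Then $\deg Q\le\Delta$ and $Q(x^k,\cdot)\not\equiv0$.

Let $x'$ be an iterate assigned to layer $\Delta+p$, and let $(x',t)\in\Gamma$. By the induction hypothesis, $|T(x')|\ge p$. If $T(x')=T$, Definition 3.1 provides an index $a\notin T$ with $Q_a(x',t)=0$. If $T(x')\ne T$, there is an index $a\in T(x')\setminus T$, and again $Q_a(x',t)=0$. In both cases $Q(x',t)=0$.

Thus $Q$ is never removed from $\mathcal J_{\Delta+p}$. That layer exists at the start of iteration $k$, and it follows that $\rho_{\mathcal J_{\Delta+p}}(x^k)>0$. Step 3 would then have chosen $\ell\le\Delta+p$, a contradiction. This proves (4).

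By Definition 3.1, $|T(x)|\le r-1$ on $\mathcal X$. Hence $L\le\Delta+r-1$, and the number of iterations is at most

$$1+\sum_{\ell=1}^{\Delta+r-1}D_\ell=\binom{\Delta+r+n+1}{n+2}.$$

*Existence of the polynomials.* If $g$ is semialgebraic, Theorem A.2 gives a description of $\Gamma$ by sign conditions on nonconstant polynomials $Q_1,\dots,Q_r$, with the asserted bounds. Let $(x,t)\in\Gamma$. If every $Q_a(x,\cdot)$ were either identically zero or nonzero at $t$, all their signs would be constant near $t$. The fiber of $\Gamma$ over $x$ would then contain an interval. But it has at most $m$ points. ∎

In Example 2.1, the single polynomial $2(t^2-x_1)^2-x_2$ describes the lower-level solutions. The resulting bound is $\binom84=70$.

### 3.2. Subanalytic constraints

If $g$ is subanalytic, then $\omega(\delta)\le C\delta^\gamma$ for some $\gamma\in(0,1]$, by Theorem A.3. The next lemma shows that fine scales are updated only when the violation is small.

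**Lemma 3.1.** *Assume that $\omega(\delta)\le C\delta^\gamma$ with $\gamma\in(0,1]$. If iteration $k$ updates scale $j$, then*

$$G^k\le C\sigma_j^{\gamma/2}.\tag{5}$$

*The number of lower-level solves per iteration is bounded independently of $k$.*

**Proof.** Suppose that the test in Step 4(b) succeeds for a resolution $\sigma$, with anchor $\xi$ and $\eta=s(\xi)$. Then some tuple $\hat w$ of nodes satisfies $\|\hat w-\eta\|_\infty\le\sigma$. The projection is nonexpansive, so $\|\pi(\hat w)-\eta\|_2\le\sqrt m\,\sigma$. By (3),

$$G^k\le g(\xi,\eta)+\omega(\sigma)\le g(x^k,\pi(\hat w))+2\omega(\sqrt m\,\sigma)\le C\sigma^\gamma .$$

Now let $j\ge1$ be the updated scale. Either Step 4 started at $j$, so that $G^k<\sigma_{j-1}$, or the test succeeded at scale $j-1$. Since $\sigma_{j-1}=\sigma_j^{1/2}$, both cases give (5). For $j=0$, inequality (5) holds because $g$ is bounded.

If Step 4 starts at $j_0$, then $\sigma_{j_0}\le G^k\le C\sigma_j^{\gamma/2}$. Taking logarithms, with $C\ge1$, gives $2^{j-j_0}\le2(1+\log_2C)/\gamma$. ∎

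It remains to bound the degree reached at each scale. Put $b:=10(n+2)$. We will use

$$D_d\le b^d,\qquad |P(z)|\le b^d\|P\|\quad\text{for }P\in\mathcal P_d,\ z\in\mathbb C^{n+1},\ \|z\|_\infty\le2.\tag{6}$$

Indeed, $D_d\le(n+2)^d$. By Theorem A.1(c), the members of the orthonormal tensor Legendre basis of $\mathcal P_d$ are bounded by $10^d$ on this polydisc. The Cauchy–Schwarz inequality gives (6).

**Lemma 3.2.** *Suppose that degree $d$ is exhausted at scale $j$, and let $z_1,z_2,\dots$ be the points $(\xi^j,\eta_i)$ used in Step 4(c) while $d_j=d$. Let $\mathcal E\subseteq\mathcal P_d$ be a subspace with $\dim\mathcal E\ge D_d/2$ such that*

$$|P(z_a)|\le\tau\|P\|\qquad\text{for all }P\in\mathcal E\text{ and all }a.$$

*Then*

$$(\sigma_j/4)^{4d}\le b^{2d}\tau.\tag{7}$$

**Proof.** Write $D=D_d$ and $\sigma=\sigma_j$. Just before $z_a$ is used, the space $\mathcal I_j$ equals

$$\mathcal H_a=\{P\in\mathcal P_d:P(z_1)=\dots=P(z_{a-1})=0\}.$$

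The last coordinate of $z_a$ has distance greater than $\sigma$ from all nodes. Conditions (1) and (2) therefore give

$$R_{\mathcal H_a}(z_a)\ge4^{-d}(\sigma/8)^{2d}\sigma^{2d}=(\sigma/4)^{4d}>0.\tag{8}$$

Each update thus lowers the dimension by exactly one, and there are exactly $D$ points.

Let $V$ be the matrix of the map $P\mapsto(P(z_1),\dots,P(z_D))$ in an orthonormal basis of $\mathcal P_d$. The space $\mathcal H_a$ is the orthogonal complement of the first $a-1$ rows. Hence $R_{\mathcal H_a}(z_a)$ is the squared distance of row $a$ from their span, and

$$(\det V)^2=\prod_{a=1}^DR_{\mathcal H_a}(z_a)\ge(\sigma/4)^{4dD}.$$

By (6), we may assume $\tau\le b^d$, and all singular values of $V$ are at most $\sqrt D\,b^d$. By the minimax principle applied to $\mathcal E$, at least $D/2$ of them are at most $\sqrt D\,\tau$. Consequently,

$$(\det V)^2\le(Db^{2d})^{D/2}(D\tau^2)^{D/2}\le(b^{2d}\tau)^D .$$

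Taking $D$th roots proves (7). ∎

The decisive fact is now a dimension count. The space $\mathcal P_d$ has dimension of order $d^{n+1}$, whereas vanishing to order $r$ at a point of an $n$-dimensional set costs only of order $r^n$ conditions. We can therefore afford an order $r$ much larger than $d$.

**Theorem 3.2.** *Let $g$ be subanalytic. Then $d_j\le C2^{jn}$ throughout the run, and*

$$N(\varepsilon)\le C\log^{n(n+1)}(1/\varepsilon)\qquad\text{for }0<\varepsilon\le\tfrac12 .$$

*The number of lower-level solves per iteration is bounded.*

**Proof.** The set $\Gamma$ has finite fibers over $\bar{\mathcal X}$. By Theorem A.2, its closure is a compact subanalytic set of dimension at most $n$. By Theorem A.4, this closure is the image of a compact real analytic manifold of dimension at most $n$ under an analytic map.

Cover the manifold by finitely many sufficiently small charts, rescale them, and add dummy variables if necessary. This gives holomorphic maps $\psi_1,\dots,\psi_A$ from $\{\zeta\in\mathbb C^n:\|\zeta\|_\infty<2\}$ to $\mathbb C^{n+1}$ such that

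$$\|\psi_\alpha(\zeta)\|_\infty\le2,\qquad\Gamma\subseteq\bigcup_{\alpha=1}^A\psi_\alpha([-1,1]^n).$$

Suppose that degree $d\ge1$ is exhausted at scale $j$. Put

$$r:=\big\lfloor(D_d/(2A))^{1/n}\big\rfloor\ge c\,d^{1+1/n}-1 .$$

Let $\mathcal E$ consist of those $P\in\mathcal P_d$ for which every $P\circ\psi_\alpha$ has no Taylor terms of degree less than $r$ at the origin. The charts have real Taylor coefficients, so these are at most $Ar^n\le D_d/2$ real linear conditions. Apply the Schwarz lemma on complex lines through the origin. With (6), it gives

$$|P(z)|\le2^{-r}b^d\|P\|\qquad\text{for }P\in\mathcal E,\ z\in\Gamma .$$

Lemma 3.2 yields $(\sigma_j/4)^{4d}\le b^{3d}2^{-r}$, that is,

$$c\,d^{1+1/n}-1\le r\le d\,(4\cdot2^j+8+3\log_2b).$$

Thus $d\le C2^{jn}$. A degree $d$ is replaced by $2d+1$ only when it is exhausted, so the same bound, with a larger constant, holds for $d_j$ throughout the run.

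At most $D_d$ updates occur at each of the degrees $d=0,1,3,7,\dots$ Scale $j$ is therefore updated at most $C2^{jn(n+1)}$ times. By (5), an iteration with $G^k>\varepsilon$ updates a scale with $2^j\le C\log(1/\varepsilon)$. Summing over these scales proves the bound on $N(\varepsilon)$. The last assertion is part of Lemma 3.1. ∎

### 3.3. Finitely many solutions and active indices

For the superlinear rate, we need a local version of the dimension count. Write the graph of $g$ and its optimal part as

$$\mathcal S=\{(x,v,y)\in\bar{\mathcal X}\times\mathbb R\times\mathcal Y:v=g(x,y)\},\qquad\Sigma=\{(x,\varphi(x),s(x)):x\in\bar{\mathcal X}\}.$$

Both lie in $\mathbb R^M$ with $M=n+1+m$. Every point of $\Sigma$ is the lexicographic maximum of $u:=(v,y)$ in its fiber of $\mathcal S$.

For $p\in\mathbb R^M$, let $\mathcal O_p$ be the ring of real analytic germs at $p$, with maximal ideal $\mathfrak m_p$. Let $\mathfrak a_p$ be the ideal of germs that vanish on $\Sigma$ near $p$. We write $V(\cdot)$ for the germ of the real zero set of an ideal.

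**Lemma 3.3.** *If $g$ is semianalytic, then for every $p$ there is a constant $A_p$ such that*

$$\dim_{\mathbb R}\mathcal O_p/(\mathfrak a_p+\mathfrak m_p^r)\le A_pr^n\qquad\text{for all }r\ge1 .$$

**Proof.** We may assume $\mathfrak a_p\ne\mathcal O_p$. This ideal is radical, so it is the intersection of its minimal primes $\mathfrak p_1,\dots,\mathfrak p_q$. By Theorem A.5(b), it suffices to show that each of them, say $\mathfrak p$, has Krull dimension $e:=\dim\mathcal O_p/\mathfrak p\le n$.

Near $p$, the set $\mathcal S$ is a finite union of sets $\mathcal S_\nu$, each given by analytic equations and strict analytic inequalities. The sets $\Sigma\cap\mathcal S_\nu\cap V(\mathfrak p_i)$ cover $\Sigma$ near $p$. Their vanishing ideals therefore have intersection $\mathfrak a_p$, and the prime $\mathfrak p$ contains one of them. That ideal contains the corresponding $\mathfrak p_i$, so by minimality it equals $\mathfrak p$. Hence $\mathfrak p$ is the vanishing ideal of a set $\Sigma'\subseteq\Sigma\cap\mathcal S_\nu$. In particular, it contains the equations of $\mathcal S_\nu$.

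Choose $F=(F_1,\dots,F_{M-e})$ and $h\notin\mathfrak p$ as in Theorem A.5(a). Multiply $h$ by a maximal minor of $DF$ that is not in $\mathfrak p$. For $0\le i\le m+1$, let $r_i$ be the rank modulo $\mathfrak p$ of the Jacobian of $(F,x,u_1,\dots,u_i)$. All minors of larger size belong to $\mathfrak p$. For each $i$, multiply $h$ also by a minor of size $r_i$ that is not in $\mathfrak p$. We still have $h\notin\mathfrak p$.

In a small neighborhood of $p$, the set

$$\mathcal M:=V(\mathfrak p)\setminus\{h=0\}=\{F=0,\ h\ne0\}$$

is a manifold of dimension $e$ on which every map $(x,u_1,\dots,u_i)$ has constant rank. Since $h\notin\mathfrak p$, it contains a point $z\in\Sigma'$. Near $z$ we have $\mathcal M\subseteq\mathcal S_\nu$, because the equations hold on $V(\mathfrak p)$ and the strict inequalities hold at $z$.

Suppose that $e>n$. On $\mathcal M$, the map $x$ has rank at most $n$, and the map $(x,u)$ has rank $e$. So the rank increases when some $u_i$ is appended to $(x,u_1,\dots,u_{i-1})$. By the constant rank theorem, the level set of the latter map through $z$ is a submanifold of $\mathcal M$ on which $u_i$ has nonzero differential at $z$. We can thus increase $u_i$ within $\mathcal S$ while keeping $x,u_1,\dots,u_{i-1}$ fixed. This contradicts the lexicographic maximality of $z$. ∎

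**Theorem 3.3.** *Let $g$ be semianalytic, and let $f$ and $\mathcal X$ be subanalytic. Assume that*

$$\mathcal A:=\{(x,y):x\text{ is a global solution of (SIP)},\ y\in\mathcal Y,\ g(x,y)=0\}$$

*is finite. Then the degrees $d_j$ are bounded uniformly in $j$ and $k$, and*

$$N(\varepsilon)=O(\log\log(1/\varepsilon))\qquad\text{as }\varepsilon\to0 .$$

*In particular, either Algorithm 1 stops, or $\min_{i\le k}G^i\le\exp(-e^{ck})$ for all large $k$.*

**Proof.** We may assume that the algorithm does not stop. Then (SIP) is feasible and $\mathcal A\neq\emptyset$, by Proposition 3.1. Put $\mathcal A':=\{(x,0,y):(x,y)\in\mathcal A\}$.

*The data at fine scales lie close to $\mathcal A'$.* On the compact subanalytic set $\{x\in\mathcal X:f(x)\le f^*\}\times\mathcal Y$, the function $H(x,y)=|\varphi(x)|+|g(x,y)|$ has zero set $\mathcal A$. By Theorem A.3, there is $\theta\in(0,1]$ such that

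$$\operatorname{dist}((x,y),\mathcal A)\le CH(x,y)^\theta$$

on this set. Suppose that iteration $k$ updates scale $j$, with anchor $\xi$ and $\eta=s(\xi)$. Since $\|\xi-x^k\|_\infty\le\sigma_j$, both $|\varphi(\xi)-G^k|$ and $|g(x^k,\eta)-\varphi(\xi)|$ are at most $\omega(\sigma_j)$. By (5), both $H(x^k,\eta)$ and $|\varphi(\xi)|$ are at most $C\sigma_j^{\gamma/2}$. Also $f(x^k)\le f^*$. With $\beta:=\theta\gamma/2$, we conclude that

$$\operatorname{dist}\big((\xi,\varphi(\xi),\eta),\mathcal A'\big)\le C\sigma_j^\beta.\tag{9}$$

*One fixed degree suffices at all fine scales.* Let $A:=m\sum_{p\in\mathcal A'}A_p$, with $A_p$ from Lemma 3.3. Since $D_d$ grows like $d^{n+1}$, we can fix $d\in\{1,3,7,\dots\}$ and an integer $r$ with

$$\beta r>4d,\qquad Ar^n\le D_d/2 .$$

Let $\mathcal E$ consist of those $P\in\mathcal P_d$ for which the germ of $(x,v,y)\mapsto P(x,y_i)$ lies in $\mathfrak a_p+\mathfrak m_p^r$ for all $p\in\mathcal A'$ and all $i$. By Lemma 3.3, $\dim\mathcal E\ge D_d/2$.

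A germ in $\mathfrak a_p+\mathfrak m_p^r$ is $O(\|z-p\|^r)$ on $\Sigma$. Applying this to an orthonormal basis of $\mathcal E$ gives

$$|P(x,y_i)|\le C\|P\|\operatorname{dist}((x,v,y),\mathcal A')^r$$

for all $P\in\mathcal E$, all $i$, and all $(x,v,y)\in\Sigma$ in a fixed neighborhood of $\mathcal A'$.

Let $j$ be large, and suppose that degree $d$ is exhausted at scale $j$. By (9), Lemma 3.2 applies with $\tau=C\sigma_j^{\beta r}$. It gives $\sigma_j^{4d}\le C\sigma_j^{\beta r}$, with $C$ independent of $j$. This is impossible for large $j$, because $\beta r>4d$. Hence $d_j\le d$ at all sufficiently fine scales. At the finitely many other scales, the degrees are bounded by Theorem 3.2.

*Counting.* Every scale is now updated at most $C$ times. By (5), iterations with $G^k>\varepsilon$ update only scales $j\le\log_2\log(1/\varepsilon)+C$. This bounds $N(\varepsilon)$. For $\varepsilon=\exp(-e^{ck})$ with small $c$ and large $k$, we get $N(\varepsilon)<k$, which proves the last assertion. ∎

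**Corollary 3.1 (Lower bounds).** *Let (SIP) be feasible, and let $f$ and $\mathcal X$ be subanalytic. Under their respective hypotheses, the bounds of Theorems 3.2 and 3.3 also hold for the number of iterations with $f^*-f(x^k)>\varepsilon$.*

**Proof.** On $\mathcal X$, the function $\max\{f^*-f,0\}$ vanishes wherever $\max\{\varphi,0\}$ does. Theorem A.3 gives $f^*-f(x^k)\le C\max\{G^k,0\}^\theta$. Replacing $\varepsilon$ by $(\varepsilon/C)^{1/\theta}$ changes only the constants in the two bounds. ∎

**Remark 3.1.** Theorems 3.2 and 3.3 tolerate errors in Step 4(a). It is enough to compute a point of $\mathcal Y$ within

$$\min\{\sigma_j,\ \tfrac12b^{-3d_j}(\sigma_j/4)^{4d_j}\}$$

of $s(\xi^j)$ in the maximum norm. In Lemma 3.1, only the constants change. Inequality (8) holds at the perturbed points. By (6) and Cauchy's estimate, $|\partial_tP|\le b^d\|P\|$ on the real cube. If $\tau$ refers to the exact points, (7) therefore remains true with its right-hand side doubled.

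## 4. Application to existence-constrained and generalized SIPs

Because $g$ need not be differentiable, the results apply directly to two of the extensions proposed in [8].

An existence-constrained SIP with a fixed nonempty compact recourse set $\mathcal Z$ has the constraint

$$\forall y\in\mathcal Y\ \exists z\in\mathcal Z:\quad h(x,y,z)\le0.\tag{ESIP}$$

This is (SIP) with $g(x,y)=\min_{z\in\mathcal Z}h(x,y,z)$. As in [4], every constraint on $g$ in (LBP-INT) is written with its own copy of $z$, so the lower-bounding problem has a single level. Problem (LLP) is the usual max–min subproblem.

For a generalized SIP with constraint $g_0(x,y)\le0$ on the index set $\{y\in\mathcal Y:v_i(x,y)\le0,\ 1\le i\le p\}$, the standard relaxation is (SIP) with

$$g=\min\{g_0,-v_1,\dots,-v_p\}.\tag{GSIP-REL}$$

Discretization methods commonly assume that it has the same optimal value as the original problem [22]. Our statement concerns the relaxation.

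**Corollary 4.1.** *Apply Algorithm 1 to (ESIP) or (GSIP-REL), under Assumptions 1.1 and 1.2.*

1. *If the functions defining the constraint are polynomials and $\mathcal Z$ is semialgebraic, the algorithm terminates finitely.*
2. *If these functions are analytic near their compact domains and $\mathcal Z$ is subanalytic, then $N(\varepsilon)=O(\log^{n(n+1)}(1/\varepsilon))$.*
3. *In case 2, assume further that $f$ and $\mathcal X$ are subanalytic and that $\mathcal A$ and $\mathcal Z$ are finite. Then $N(\varepsilon)=O(\log\log(1/\varepsilon))$.*

*For (GSIP-REL), the conditions on $\mathcal Z$ are omitted.*

**Proof.** The function $g$ is continuous in every case. By Theorem A.2, it is semialgebraic in case 1 and subanalytic in case 2. In case 3, it is a finite minimum of analytic functions on a polytope, so its graph is semianalytic. Theorems 3.1–3.3 apply. ∎

The recourse problem may be nonconvex and may contain bounded integer variables. The dimensions of $y$ and $z$ affect the constant in case 2, but not the exponent.

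## 5. Conclusion

Interpolating lower-level solutions implicitly yields valid cuts that need no derivative information. With exact subproblem solutions and lexicographic tie-breaking, one algorithm terminates finitely for semialgebraic constraints and needs polylogarithmically many iterations for subanalytic ones. Under the semianalyticity and finiteness hypotheses of Theorem 3.3, its best constraint violation converges superlinearly, however degenerate the solutions are.

The price is paid in the subproblems. A cut of degree $d$ has $d^m$ constraints involving $g$. Unlike the cuts of [8], it is generally nonconvex even if $g$ is affine in $x$. High-degree interpolation also requires high precision. We have not tested the method numerically.

Three questions remain open: whether the exponent $n(n+1)$ can be lowered, whether the tensor grid can be replaced by a list of size polynomial in $m$, and whether the tie-breaking rule can be dropped.

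## References

[1] Hettich R, Kortanek KO. Semi-infinite programming: theory, methods, and applications. SIAM Rev. 1993;35:380–429.

[2] Djelassi H, Mitsos A, Stein O. Recent advances in nonconvex semi-infinite programming: applications and algorithms. EURO J Comput Optim. 2021;9:100006.

[3] Blankenship JW, Falk JE. Infinitely constrained optimization problems. J Optim Theory Appl. 1976;19:261–281.

[4] Djelassi H, Mitsos A. Global solution of semi-infinite programs with existence constraints. J Optim Theory Appl. 2021;188:863–881.

[5] Mutapcic A, Boyd S. Cutting-set methods for robust convex optimization with pessimizing oracles. Optim Methods Softw. 2009;24:381–406.

[6] Turan EM, Jäschke J, Kannan R. Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219.

[7] Seidel T, Küfer K-H. An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. Optimization. 2022;71:2211–2239.

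[8] Zingler A, Mitsos A. Derivative-enhanced lower-bounding in adaptive discretization for the global solution of semi-infinite optimization problems. Optimization. 2026;75:2667–2700.

[9] Djelassi H. Discretization-based algorithms for the global solution of hierarchical programs [dissertation]. RWTH Aachen University; 2020.

[10] Okuno T, Hayashi S, Yamashita N, Gomoto K. An exchange method with refined subproblems for convex semi-infinite programming problems. Optim Methods Softw. 2016;31:1305–1324.

[11] Mitsos A, Lemonidis P, Lee CK, Barton PI. Relaxation-based bounds for semi-infinite programs. SIAM J Optim. 2008;19:77–113.

[12] Hu X, Nie J. Polynomial optimization relaxations for generalized semi-infinite programs. arXiv:2303.14308.

[13] Hu X, Nie J, Zhong S. A global approach for generalized semi-infinite programs with polyhedral parameter sets. arXiv:2502.01075.

[14] Gebken B, Ulbrich M. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236.

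[15] Basu S, Pollack R, Roy M-F. Algorithms in real algebraic geometry. 2nd ed. Springer; 2006.

[16] Sudan M. Decoding of Reed Solomon codes beyond the error-correction bound. J Complexity. 1997;13:180–193.

[17] Marx S, Pauwels E, Weisser T, Henrion D, Lasserre JB. Semi-algebraic approximation using Christoffel–Darboux kernel. Constr Approx. 2021;54:391–429.

[18] Henrion D, Korda M, Lasserre JB. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. arXiv:2302.06945.

[19] Bombieri E, Pila J. The number of integral points on arcs and ovals. Duke Math J. 1989;59:337–357.

[20] DeVore R, Petrova G, Wojtaszczyk P. Greedy algorithms for reduced bases in Banach spaces. Constr Approx. 2013;37:455–466.

[21] Helmbold D, Sloan R, Warmuth MK. Learning nested differences of intersection-closed concept classes. Mach Learn. 1990;5:165–196.

[22] Mitsos A, Tsoukalas A. Global optimization of generalized semi-infinite programs via restriction of the right hand side. J Glob Optim. 2015;61:1–17.

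[23] Rivlin TJ. Chebyshev polynomials. 2nd ed. Wiley; 1990.

[24] Szegő G. Orthogonal polynomials. 4th ed. American Mathematical Society; 1975.

[25] van den Dries L, Miller C. Geometric categories and o-minimal structures. Duke Math J. 1996;84:497–540.

[26] Bierstone E, Milman PD. Semianalytic and subanalytic sets. Publ Math IHÉS. 1988;67:5–42.

[27] Ruiz JM. The basic theory of power series. Vieweg; 1993.

[28] Matsumura H. Commutative ring theory. Cambridge University Press; 1986.

## Appendix. Definitions and theorems from the literature

A subset of $\mathbb R^M$ is *semialgebraic* if it is a finite union of sets given by finitely many polynomial equations and strict inequalities. It is *semianalytic* if it has such a description by analytic functions near every point of $\mathbb R^M$. It is *subanalytic* if, near every point, it is a projection of a relatively compact semianalytic set.

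**Theorem A.1 (Univariate polynomials [23, 24]).**

(a) *A real polynomial $p$ of degree at most $d$ satisfies $|p(a)|\le(2|a|)^d\max_{[-1,1]}|p|$ for real $|a|\ge1$. A monic polynomial of degree $d\ge1$ has maximum modulus at least $2(l/4)^d$ on every interval of length $l$.*

(b) *A real polynomial of degree at most $2d$ is nonnegative on $[-1,1]$ if and only if it equals $A(t)^2+(1-t^2)B(t)^2$ for real polynomials with $\deg A\le d$ and $\deg B\le d-1$.*

(c) *The Legendre polynomial of degree $d$, normalized for the uniform probability measure on $[-1,1]$, has modulus at most $\sqrt{2d+1}\,(|z|+|z^2-1|^{1/2})^d$ at $z\in\mathbb C$, by Laplace's integral. For $|z|\le2$, this is at most $10^d$.*

**Theorem A.2 (Closure properties [15, 25]).** *A set defined by a first-order formula over the ordered field of reals is semialgebraic. The number and degrees of the polynomials describing it can be bounded in terms of the length of the formula and the degrees occurring in it, independently of the coefficients. If the formula may also refer to bounded subanalytic sets, and the set it defines is bounded, then that set is subanalytic. If such a set has finite fibers under a projection to $\mathbb R^n$, its closure has dimension at most $n$.*

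**Theorem A.3 (Łojasiewicz inequality [26, Theorem 6.4]).** *Let $F$ and $H$ be continuous subanalytic functions on a compact subanalytic set, with $H^{-1}(0)\subseteq F^{-1}(0)$. Then $|F|\le C|H|^\theta$ for some $C>0$ and $\theta\in(0,1]$. In particular, continuous subanalytic functions on such sets are Hölder continuous.*

**Theorem A.4 (Uniformization [26, Theorem 0.1]).** *Every closed subanalytic subset of $\mathbb R^M$ is the image of a real analytic manifold of the same dimension under a proper real analytic map. If the set is compact, so is the manifold.*

**Theorem A.5 (Local algebra [27, 28]).** *The ring $\mathcal O$ of real analytic germs at a point of $\mathbb R^M$ is a Noetherian regular local ring. Let $\mathfrak m$ be its maximal ideal.*

(a) *(Jacobian criterion.) If $\mathfrak p$ is prime and $\dim\mathcal O/\mathfrak p=e$, there are $F_1,\dots,F_{M-e}\in\mathfrak p$ and $h\notin\mathfrak p$ such that $h\mathfrak p\subseteq(F_1,\dots,F_{M-e})$ and some maximal minor of their Jacobian is not in $\mathfrak p$.*

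(b) *(Hilbert–Samuel.) For a proper ideal $\mathfrak a$ and all large $r$, the number $\dim_{\mathbb R}\mathcal O/(\mathfrak a+\mathfrak m^r)$ is a polynomial in $r$ whose degree is the Krull dimension of $\mathcal O/\mathfrak a$.*
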